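\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumitem}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{On the Existence of Continuous Switched Linear Immersions for Invertible Discrete-time Systems on Compact Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiple limit sets obstruct continuous one-to-one immersions into linear systems. We determine what happens when finitely many linear modes are allowed. A homeomorphism of a compact metric space, with finitely many periodic points of each period, has such an immersion if and only if the space is finite dimensional, the map is a factor of a subshift, and its periodic orbits are nested to finite depth. Hence generic smooth diffeomorphisms of closed manifolds have exact switched linear models, with closed but possibly non-polyhedral switching regions. Generic smooth area-preserving surface diffeomorphisms with an elliptic orbit have none, nor any exact ReLU model.
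\end{abstract}

\end{frontmatter}

\section{Introduction}

A finite dimensional Koopman model replaces a nonlinear map $f$ by a continuous lifting $F$ and a matrix $A$ with $F\circ f=AF$. To recover the state, $F$ must be one-to-one, and this is rarely possible. \cite{los23,los25} ruled it out for flows on path-connected spaces with precompact trajectories and countably many, but at least two, limit sets. \cite{rso26} found the same obstruction in discrete time. On compact spaces, the flows that do have such a model all come from torus actions \citep{ka23}. One way around these obstructions is to give up continuity \citep{pd23}. Another is to keep one continuous lifting and allow finitely many matrices, as in piecewise linear systems \citep{s81}, mode-dependent Koopman models \citep{b20}, and ReLU recurrent networks \citep{br24}. To our knowledge, the discrete-time systems with exact models of this second kind have not been characterized. The difficulty is that a finite list of matrices must be exact at every point, and must agree on the lifted state wherever the mode changes.

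We give the characterization for invertible systems on compact spaces with finitely many periodic points of each period. Neither multistability nor chaos is an obstruction. Apart from the dimension of the state space, there are exactly two obstructions: one comes from entropy theory, and the other from the way periodic orbits accumulate on each other. The construction behind the result is a Euclidean algorithm that depends continuously on the state. Three of its ingredients adapt known ideas: colored Rokhlin towers \citep{sz15}, coding at successive scales \citep{bd04}, and linear filters with generic poles \citep{ap06}.

\emph{Notations:} We write $[M]=\{1,\dots,M\}$, $z^+=\max(z,0)$ coordinatewise, and $\Delta\phi=\phi\circ f-\phi$. The maximum norm and its operator norm are $|\cdot|$, and $\|\cdot\|$ is their supremum over the state space. Superscripts on vectors and matrices denote entries, and $e_l$ is a unit coordinate vector. Dimension means covering dimension, and period means least period.

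\section{Preliminaries}

\subsection{Discrete-time Dynamical Systems}

Throughout, $(X,d)$ is a nonempty compact metric space, $f:X\to X$ is a homeomorphism, and the system is
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k).
\end{equation}
A \emph{segment} of length $g$ is a list $x,fx,\dots,f^{g-1}x$. The following condition is used only where stated.

\begin{assum}\label{as:per}
For each $p$, the map $f$ has finitely many periodic points of period $p$.
\end{assum}

\subsection{Definitions}

\begin{defn}[Switched linear immersion]
A continuous map $F:X\to\mb R^N$ is a \emph{switched linear immersion with $m$ modes} if there are matrices $A_1,\dots,A_m$ such that
\begin{equation}
F(fx)\in\{A_1F(x),\dots,A_mF(x)\}\quad\text{for all }x\in X.
\end{equation}
\end{defn}

For $m=1$ this is a linear immersion in the sense of \cite{rso26}. If $F$ is one-to-one, it conjugates \eqref{eq:system} to a system $z_{k+1}=A_{\sigma(z_k)}z_k$ on $F(X)$, whose right-hand side is continuous and whose modes are valid on closed regions. Affine modes are included by appending the coordinate $1$.

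\begin{defn}[Symbolic extension]
A \emph{symbolic extension} of $f$ on $q$ symbols is a closed shift-invariant set $Y\subseteq[q]^{\mb Z}$ with a continuous surjection $\pi:Y\to X$ that carries the shift to $f$.
\end{defn}

Recall that $f$ is \emph{$h$-expansive} if, for some $\varepsilon>0$, every set $\{x' : d(f^kx,f^kx')\le\varepsilon\ \forall k\ge0\}$ has zero topological entropy \citep{bo72}.

\begin{fact}\label{fact:sex}
If $f$ is $h$-expansive, or is a $C^\infty$ diffeomorphism of a closed manifold, then it has a symbolic extension with the same topological entropy \citep{bu97,bff02}.
\end{fact}

\begin{defn}[Periodic depth]
Let $\mc Q_0$ be the set of periodic orbits. Let $\mc Q_{k+1}\subseteq\mc Q_k$ consist of the periodic orbits that are Hausdorff limits of orbits in $\mc Q_k$ with periods tending to infinity. The \emph{rank} of an orbit $Q$ is $\sup\{k:Q\in\mc Q_k\}$. The \emph{periodic depth} of $f$ is the supremum of the ranks, or $0$ if $\mc Q_0$ is empty.
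\end{defn}

\begin{lem}\label{lem:cover}
Let $F:X\to\mb R^N$ be a switched linear immersion with $\|F\|\le1$, and let $0<\varepsilon\le1$. The tuples $(F(x),\dots,F(f^\ell x))$ that follow a given word of $\ell$ modes are covered by at most $(3/\varepsilon)^N$ balls of radius $\varepsilon$.
\end{lem}
\begin{pf}
They lie in the unit ball of a subspace of dimension at most $N$, so the usual volume bound applies. \hfill\qed
\end{pf}

\section{Main theorems}

\begin{thm}\label{thm:main}
Under Assumption \ref{as:per}, the system \eqref{eq:system} has a one-to-one switched linear immersion if and only if
\begin{enumerate}[leftmargin=*,label={(C\arabic*)}]
\item\label{c1} $X$ has finite dimension;
\item\label{c2} $f$ has a symbolic extension;
\item\label{c3} $f$ has finite periodic depth.
\end{enumerate}
If the dimension is $n$, the depth is $D$, and the extension has $q$ symbols, one can take $N=O((n+D+1)^4)$, with the number of modes bounded in terms of $n$, $D$ and $q$.
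\end{thm}

\begin{rem}
The immersion is exact and global, including on basin boundaries. We do not claim that it is smooth or that the switching regions are polyhedra.
\end{rem}

\begin{cor}\label{cor:yes}
A one-to-one switched linear immersion exists in each of the following cases.
\begin{enumerate}[leftmargin=*,label={(\alph*)}]
\item $X$ has finite dimension and $f$ has finitely many $\omega$-limit sets, each a periodic orbit.
\item $f$ is a $C^\infty$ diffeomorphism of a closed manifold and all its periodic orbits are hyperbolic. By the Kupka--Smale theorem, this case is $C^\infty$-generic.
\end{enumerate}
\end{cor}

In (a), every ergodic measure lies on a periodic orbit, so $f$ has zero entropy and is $h$-expansive. In (b), there are finitely many orbits of each period, and each has a neighborhood containing no other full orbit. In both cases the depth is $0$ and Fact \ref{fact:sex} applies.

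The necessity of the three conditions is quantitative and does not require Assumption \ref{as:per}.

\begin{thm}\label{thm:nec}
If \eqref{eq:system} has a one-to-one switched linear immersion into $\mb R^N$ with $m$ modes, then $\dim X\le N$, the map $f$ has a symbolic extension of entropy at most $\log m$, and its periodic depth is at most $N$.
\end{thm}

For a $C^\infty$-generic area-preserving diffeomorphism of a closed surface, Assumption \ref{as:per} holds, every periodic orbit is hyperbolic or elliptic, and every neighborhood of an elliptic orbit contains another elliptic orbit \citep[see][]{r70,z73}. Elliptic orbits then have infinite rank, which gives the following dichotomy.

\begin{cor}\label{cor:no}
A $C^\infty$-generic area-preserving diffeomorphism of a closed surface has a one-to-one switched linear immersion if and only if it has no elliptic periodic orbit. If it has an elliptic orbit, no continuous one-to-one $F$ satisfies $F\circ f=g\circ F$ for a piecewise affine map $g$ of any $\mb R^N$ with finitely many pieces, such as a finite ReLU network.
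\end{cor}

\subsection{Proof of Theorem \ref{thm:main}}

Necessity follows from Theorem \ref{thm:nec}. For sufficiency we need five lemmas. The first shows that it is enough to distinguish trajectories.

\begin{lem}\label{lem:filter}
Let $F:X\to\mb R^N$ be a switched linear immersion with $m$ modes such that $x\mapsto(F(f^kx))_{k\in\mb Z}$ is one-to-one. Then there is a one-to-one switched linear immersion into $\mb R^{N(4N+3)}$ with $m$ modes.
\end{lem}
\begin{pf}
Scale $F$ so that $\|F\|\le1$, and let $\Phi^\pm_\lambda=\sum_{k\ge0}\lambda^kF\circ f^{\pm k}$ for $0<\lambda<1$. Since
\[
\Phi^+_\lambda\circ f=(\Phi^+_\lambda-F)/\lambda,\qquad \Phi^-_\lambda\circ f=F\circ f+\lambda\Phi^-_\lambda,
\]
appending such maps to $F$ requires no new modes.

View $\lambda\mapsto\Phi_\lambda^\pm(x)$ as an analytic function on the disc $|\lambda|\le\rho$, with the supremum norm. By Lemma \ref{lem:cover}, these functions are covered by $2m^\ell(3\rho^{-\ell})^N$ sets of diameter $O(\rho^\ell)$. Let $\mc D$ be the set of nonzero scalar components of the differences $\Phi^\pm(x)-\Phi^\pm(x')$. For small $\rho$, its upper box dimension is less than $r=2N+1$. It suffices to find $\lambda_1,\dots,\lambda_r\in(0,\rho/2)$ that are not all zeros of a single member of $\mc D$.

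Every zero is a simple zero of some derivative. Fix orders $k_i$, closed rational intervals $I_i\subset(0,\rho/2)$, and a rational $\theta>0$. Consider those $\varphi\in\mc D$ for which, for every $i$, $\varphi^{(k_i)}$ has a zero in $I_i$ and $|\varphi^{(k_i+1)}|\ge\theta$ on $I_i$. These zeros are unique, and by Cauchy's estimates they are Lipschitz functions of $\varphi$. The bad tuples thus lie in countably many Lipschitz images of subsets of $\mc D$, a null set in $\mb R^r$. \hfill\qed
\end{pf}

The next lemma explains how infinitely many shears can produce only finitely many modes.

\begin{lem}\label{lem:shear}
Let $\Lambda$ be finite. Suppose that bounded maps $V_t:X\to\mb Z^{\Lambda\times\Lambda}$ and $z_t:X\to\mb R^\Lambda$ satisfy
\begin{equation}\label{eq:rec}
z_{t-1}=z_t+V_tz_t^+\qquad(t\ge1)
\end{equation}
and $\liminf_t\|\Delta z_t\|\prod_{t'\le t}(1+\|V_{t'}\|)=0$. Say that $t$ \emph{fires} $(a,l)$ at $x$ if $\Delta V_t^{al}(x)\ne0$ and $z_t^l(x)>0$. Assume that whenever this happens,
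\begin{enumerate}[leftmargin=*,label={(\roman*)}]
\item $|\Delta V_t^{al}(x)|=1$;
\item row $l$ of $V_{t'}(x)$ and column $a$ of $V_{t'}(fx)$ vanish for all $t'\le t$;
\item no $t'<t$ fires $(a,l)$ at $x$.
\end{enumerate}
Then $z_0(fx)=z_0(x)+E(x)z_0(x)^+$, where $E(x)$ has entries in $\{0,\pm1\}$.
\end{lem}
\begin{pf}
Fix $x$. By (iii), only finitely many $t$ fire at $x$. Put $R_t=\sum_{t'>t}\Delta V_{t'}(x)z_{t'}^+(x)$ and $\xi_t=\Delta z_t(x)-R_t$. By \eqref{eq:rec},
\[
\xi_{t-1}=\xi_t+V_t(fx)\,\Delta(z_t^+)(x).
\]
If column $a$ of $V_t(fx)$ is nonzero, then $R_t^a=0$ by (ii), so $|\Delta(z_t^+)^a(x)|\le|\xi_t|$. Hence $|\xi_{t-1}|\le(1+\|V_t\|)|\xi_t|$. Since $\xi_t=\Delta z_t(x)$ for large $t$, we get $\xi_0=0$, that is, $\Delta z_0(x)=R_0$. If $t$ fires $(a,l)$, then $z_t^l(x)=z_0^l(x)$ by (ii). The claim now follows from (i) and (iii). \hfill\qed
\end{pf}

\begin{lem}\label{lem:tower}
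Let $\dim X\le n$, $M=8(n+1)$ and $h\ge1$. Let $P$ be the set of points of period less than $4h$, and let $K\subseteq X\setminus P$ be compact. There are finitely many open sets $B\subseteq X\setminus P$ of arbitrarily small diameter, each with a color in $[M]$ and a continuous $b_B:X\to[0,1]$ supported in $B$, such that
\begin{enumerate}[leftmargin=*,label={(\alph*)}]
\item for each color, the \emph{floors} $f^kB$, $-h\le k<3h$, of all the sets $B$ of that color are pairwise disjoint;
\item each $x\in K$ has $b_B(f^{-k}x)=1$ for some $B$ and some $0\le k<h$.
\end{enumerate}
\end{lem}
\begin{pf}
Take a countable base of $X\setminus P$ whose boundaries have dimension at most $n-1$. The union of all iterates of these boundaries has dimension at most $n-1$ by the countable sum theorem, and its complement has dimension at most $0$ \citep{hw41}. By induction, $X\setminus P$ is a union of invariant sets $X_0,\dots,X_n$ of dimension at most $0$.

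Cover $X_i$ by small relatively clopen sets $W_1,W_2,\dots$ with $f^kW_r\cap W_r=\emptyset$ for $0<k<4h$, and set
\[
Z_r=W_r\setminus\textstyle\bigcup_{s<r,\ |k|<4h}f^kZ_s .
\]
The relatively clopen sets $f^kZ_r$, $r\ge1$, are disjoint for $0\le k<4h$ and cover $X_i$ for $|k|<4h$. The rule $W\mapsto\widehat W=\{x:d(x,W)<d(x,X_i\setminus W)\}$ enlarges disjoint relatively open sets to disjoint open sets. Choose a small open $Z_r'\subseteq X\setminus P$ with
\[
Z_r\subseteq Z'_r\subseteq\textstyle\bigcap_{0\le k<4h}f^{-k}\widehat{f^kZ_r}.
\]
Give $B=f^{th}Z_r'$ the color $(i,t)$, for $-4\le t<4$. Then (a) holds, and the floors with $0\le k<h$ cover $X\setminus P$. Compactness of $K$ gives a finite subfamily and the functions $b_B$. \hfill\qed
\end{pf}

\begin{lem}\label{lem:round}
Let $H$ be an open set that meets every segment of length $g$. Let $W:X\to\mb R$ be continuous with $\|\Delta W\|\le1/(4g)$. If the sets $B,fB,\dots,f^\ell B$ have small enough diameters, there are integers $v_0,\dots,v_\ell$ such that
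\begin{enumerate}[leftmargin=*,label={(\alph*)}]
\item $|v_k-W|\le2$ on $f^kB$, and $v_k=0$ if $W$ has a zero in $f^kB$;
\item $|v_{k+1}-v_k|\le1$, and $v_{k+1}=v_k$ unless $f^kB\subseteq H$.
\end{enumerate}
\end{lem}
\begin{pf}
By compactness, if the diameters are small, one of any $g$ consecutive sets lies in $H$, and $W$ varies by less than $1/4$ on each set. Fix $x\in B$. Let $k'\le k$ be the largest index with $k'=0$ or $f^{k'-1}B\subseteq H$, so that $k-k'<g$. Take for $v_k$ the number $W(f^{k'}x)$ rounded toward zero. \hfill\qed
\end{pf}

The last lemma is the only place where \ref{c2} is used. Put $\varepsilon_j=100^{-j}(1+\operatorname{diam}X)$ and $\kappa=2+\log q$. Given integers $h_j$, put $d_j(x,x')=\max_{0\le k<2h_j}d(f^kx,f^kx')$.

\begin{lem}\label{lem:label}
Suppose $f$ has a symbolic extension on $q$ symbols. If each $h_j$ is large enough in terms of the preceding ones, there are maps $\nu_j:X\to\{1,2,\dots\}$, not depending on later $h_i$, with the following properties.
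\begin{enumerate}[leftmargin=*,label={(\alph*)}]
\item If $\nu_j(x)=\nu_j(x')$ and $d_j(x,x')\le\frac32\varepsilon_{j-1}$, then $d_j(x,x')\le\frac25\varepsilon_j$.
\item The function $\gamma_j=(\log\nu_j)/(2h_j)$ is at most $\kappa$. For each $J$, the average of $\gamma_1+\dots+\gamma_J$ over every sufficiently long segment is at most $2\kappa$.
\end{enumerate}
\end{lem}
\begin{pf}
Let $\mc W_j(x,\varepsilon)$ be the set of words $y|_{[0,2h_j)}$ with $y\in Y$ and $d_j(\pi y,x)\le\varepsilon$. Put
\[
n_j^-(x)=|\mc W_j(x,\varepsilon_j/20)|,\quad n_j^+(x)=|\mc W_j(x,3\varepsilon_{j-1})|.
\]
Choose centers successively, each maximizing $n_j^-$ among the points at $d_j$-distance more than $\varepsilon_j/5$ from the earlier centers. This stops by compactness. Label each center by the least positive integer not used by an earlier center within $2\varepsilon_{j-1}$. Let $\nu_j(x)$ be the label of the first center $p$ within $\varepsilon_j/5$ of $x$. Two points as in (a) then have the same center, which proves (a).

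Choose $r$, independently of $h_j$, so that $y|_{[-r,r]}$ determines $\pi y$ to within $\varepsilon_j/20$. A word lies in $\mc W_j(p',\varepsilon_j/20)$ for at most $q^{2r}$ centers $p'$, since extending it by $r$ symbols on both sides determines $p'$. There are at least $\nu_j(x)$ centers $p'$, no later than $p$, within $2\varepsilon_{j-1}$ of $p$. Each has $n_j^-(p')\ge n_j^-(x)$ and $\mc W_j(p',\varepsilon_j/20)\subseteq\mc W_j(x,3\varepsilon_{j-1})$. Thus $\nu_jn_j^-\le q^{2r}n_j^+$. With $\phi_j^\pm=(\log n_j^\pm)/(2h_j)\in[0,\log q]$ and $h_j$ large,
\[
\gamma_j\le\phi_j^+-\phi_j^-+2^{-j}.
\]
Now $3\varepsilon_{j+1}\le\varepsilon_j/20$. Cut the words counted by $n_{j+2}^+$ into blocks of length $2h_j$, and average over the $2h_j$ offsets. For large $h_{j+2}$ this gives
\[
\phi^+_{j+2}\le2^{-j}+\frac1{2h_{j+2}}\sum_{0\le k<2h_{j+2}}\phi_j^-\circ f^k .
\]
Long averages of $\sum_{j\le J}\gamma_j$ therefore telescope to at most $2\log q+2+o(1)$, uniformly in the segment. \hfill\qed
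\end{pf}

We now describe the construction. The coordinates of $F$ are called \emph{registers}. Level $j$ prescribes slowly varying register contents $w_j$. Level $j+1$ approximates them by integer combinations of much smaller contents, held in \emph{carriers}. The integers change only when the registers involved are unused by lower levels, so Lemma \ref{lem:shear} applies. On a periodic orbit the recursion stops at a constant held in a \emph{reservoir}, which is read through a \emph{buffer}. Condition \ref{c3} allows finitely many reservoirs to be reused. Finally, \emph{message registers} display the labels of Lemma \ref{lem:label}.

\begin{pf*}{Proof of Theorem \ref{thm:main}.}
\emph{Step 1: Registers and constants.} Let $M=8(n+1)$. The register set $\Lambda$ consists of message registers $y_c,y_c'$ for $c\in[M]$, and of four \emph{banks}, indexed modulo $4$. Each bank has carriers $(c,c')\in[M]^2$. For each $c'\in[M]$ and each rank $0,\dots,D$, it also has two \emph{pairs}, each made of a buffer and a reservoir. Put $C=10|\Lambda|$, $\delta_1=1/10$, and
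\[
L_j=\prod_{i\le j}\frac{C^2}{\delta_i^2},\quad
\delta_{j+1}=\frac{2^{-j}\delta_j^2}{100CL_j},\quad \eta_j=2C\delta_{j+1}.
\]
Then $\eta_j\le\delta_j^2/100$ and $L_j\eta_j\to0$. The function $\beta_j(t)=|t-\delta_j/2|-\delta_j/2$ on $[0,1]$ vanishes at $0$, has positive part $(t-\delta_j)^+$, and is at most $-\delta_j/4$ on $[\delta_j/4,3\delta_j/4]$.

Fix an integer $\Theta\ge\exp(16\kappa)$ and finite covers $\mc C_j$ of $X$ by sets of diameter at most $\varepsilon_j$. Put $g_j=2$ for $j\le0$. For $j\ge1$ set $s_j=\delta_{j+1}/(100g_{j-1})$ and $g_j=20h_j$. Here $h_j\ge10g_{j-1}$ is so large that Lemma \ref{lem:label} applies, that its part (b) for $J=j-1$ holds on segments of length at least $h_j$, and that
\begin{equation}\label{eq:lambda}
\lambda_j:=1+2/s_j+\log_2(h_j^2|\mc C_j|)\le2^{-j-3}h_j .
\end{equation}

Let $P_j$ be the finite set of points of period less than $4h_j$, and let $P_0=\emptyset$. Orbits in $P_j\setminus P_{j-1}$ are \emph{new} at level $j$. A \emph{level-$j$ cutoff} for a periodic orbit $Q$ is a continuous $\chi:X\to[0,1]$, equal to $1$ near $Q$, with $\|\Delta\chi\|\le s_{j+5}$ and with support disjoint from $P_{j+5}\setminus Q$. Long time averages of bump functions give such cutoffs inside any neighborhood of $Q$.

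Call a compact set \emph{$j$-sparse} if every segment of length $g_j$ has $g_{j-2}$ consecutive points outside it. Starting from $w_0=r_0=u_{0,c}=0$, level $j$ will define $V_{2j-1}$, $V_{2j}$ and continuous maps $w_j=r_j+\sum_cu_{j,c}$ into $\mb R^\Lambda$ with
\begin{equation}\label{eq:slow}
\|u_{j,c}\|\le1,\quad\|\Delta u_{j,c}\|\le5s_j,\quad\|\Delta r_j\|\le2s_j .
\end{equation}
The map $u_{j,c}$ will vanish outside a $j$-sparse set $S_{j,c}$ disjoint from $P_j$. Its nonzero coordinates will be carriers of bank $j$, reservoirs of bank $j-1$, and message registers. Each pair in bank $j$ will receive a $j$-sparse set, written $T_j(l)$ for either register $l$ of the pair. Matrix entries not specified below are zero.

For registers $a,l$, let $H_j(a,l)$ be the set of $x$ such that both $x$ and $fx$ avoid the following sets, where $i\ge1$:
\begin{itemize}[leftmargin=*]
\item for $i=j-4,j-8,\dots$, the set $S_{i,c}$ if $l$ is a carrier $(c,\cdot)$, and $T_i(l)$ if $l$ is a buffer of bank $j$;
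\item for $i=j-2,j-6,\dots$, the set $S_{i,c}$ if $a$ is a carrier $(\cdot,c)$, and $T_i(a)$ if $a$ is a reservoir of bank $j-2$.
\end{itemize}
At most one $i$-sparse set occurs for each $i=j-2,j-4,\dots$. Hence $H_j(a,l)$ is open and meets every segment of length $g_{j-2}$.

\emph{Step 2: Neighborhoods of periodic orbits.} Every orbit $Q\subseteq P_j$ will have a compact neighborhood $U_Q$, and a compact set $Z_Q\subseteq U_Q$ without periodic points. We maintain the following property.

(I) Every periodic orbit outside $P_j$ has a point $x$ with $x,fx\notin U_Q$ for all $Q\subseteq P_j$ of the same rank.

For each new $Q$, let $x_Q$ be the point given by (I) at level $j-1$. Choose $\rho_j\le\varepsilon_j/10$, decreasing in $j$, so small that:
\begin{itemize}[leftmargin=*]
\item distinct points of $P_j$ are more than $3\rho_j$ apart;
\item any other periodic orbit within Hausdorff distance $2\rho_j$ of an orbit in $P_j$ has lower rank than that orbit;
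\item for new $Q$, the $\rho_j$-balls about $x_Q$ and $fx_Q$ miss the sets $U_{Q'}$ of earlier orbits of the same rank.
\end{itemize}
The second requirement can be met by Assumption \ref{as:per} and \ref{c3}. Let $\tau_j\ge12h_j$ be a common multiple of the periods in $P_j$. Let $\mc N_j$ be the open set of all $x$ for which some $p\in P_j$ has $d(f^kx,f^kp)<\rho_j$ for $|k|\le\tau_j$. While a trajectory stays in $\mc N_j$, it follows one periodic trajectory to within $\rho_j$.

For new $Q$, choose $U_Q$ within $\rho_j$ of $Q$, with $f^kU_Q\subseteq\mc N_j$ for $0\le k\le\tau_j$. Also make it disjoint from all earlier $Z_{Q'}$ and from the supports of the reservoir coordinates of $w_{j-1}$. This is possible because, by Step 4, those coordinates are built from cutoffs of level at least $j-5$ for earlier orbits.

To verify (I), it suffices to consider an orbit $Q'\not\subseteq P_j$ that meets $U_Q$ for a new $Q$ of the same rank. By the choice of $\rho_j$, $Q'$ must leave $\mc N_j$. Follow it from $U_Q$ to its first exit. The last $\tau_j$ points before the exit follow $Q$ and lie outside $U_Q$. Two consecutive ones lie in the balls about $x_Q$ and $fx_Q$, as required.

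\emph{Step 3: Buffers and reservoirs.} For each $c'\in[M]$, a new orbit will \emph{use} one of the two pairs of bank $j$ belonging to $c'$ and to its rank. Call $x$ \emph{clear} for a pair if $x,fx\notin U_Q$ for every $Q$ that has used the pair at a completed level. We also maintain the following property.

(II) After level $j$, for each $c'$ and each rank, every segment of length $g_j$ has a point that is clear for one of the two pairs in bank $j$.

Indeed, if the first $g_{j-4}+1$ points avoid the new sets $U_Q$ of that rank, use (II) at level $j-4$, which is trivial for $j\le4$. Otherwise the segment follows such a $Q$ and enters the $\rho_j$-ball about $x_Q$, followed by the ball about $fx_Q$. There it is clear for the pair that $Q$ does not use.

Let $j\ge2$, let $Q$ be new, and fix $c'$. The period of $Q$ is at least $4h_{j-1}$, and by Step 4, $Q$ has an arc of $h_{j-1}$ consecutive points outside $S_{j-1,c'}$. By (II) at level $j-4$, this arc has three interior points, more than $g_{j-2}$ steps apart, each clear for one of the two pairs. Two of them, $p_1$ before $p_2$, are clear for the same pair. Let $Q$ use this pair, and call its buffer $l$ and its reservoir $l'$.

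Let $k_0\ge0$ be least with $f^{k_0+1}p_2=p_1$. Take a small open ball $B$ about $fp_2$ whose boundary has no periodic points, and call $\bigcup_{0\le k\le k_0}f^kB$ the \emph{loaded tower}. We require that:
\begin{itemize}[leftmargin=*]
\item for $-1\le k\le k_0+1$, the closure of $f^kB$ lies in $U_Q$ and in the $\rho_j$-ball about $f^{k+1}p_2$;
\item all points of $f^{-1}B$ and $f^{k_0}B$ are clear for the pair;
\item $B$ and $f^{k_0}B$ miss $S_{j-1,c'}$.
\end{itemize}
Set $V_{2j}^{ll'}=1$ on the loaded tower. On its floors, let $V_{2j-1}^{al}$ be the integers of Lemma \ref{lem:round} for $W=u^a_{j-1,c'}/\delta_j$ and $H=H_j(a,l)$. The lemma applies by \eqref{eq:slow}, and these integers vanish on the first and last floors. For $j=1$, use either pair and leave the tower empty.

Let $T_j(l)$ be the closure of the union of the level-$j$ loaded towers of the pair. It is $j$-sparse, because a trajectory that meets it follows some $Q$ for two periods, and so passes along the arc from $fp_1$ to $p_2$.

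Choose an open ball $O_Q$ about $x_Q$, of radius less than $\rho_j$, with closure in $U_Q$ and no periodic points on its boundary. Let $Z_Q$ be the union of the boundaries of $O_Q$ and of the floors of the loaded towers of $Q$. Choose a level-$j$ cutoff $\chi_Q$ supported in $U_Q\setminus Z_Q$ such that, for each $c'$, the set $S_{j-1,c'}\cap\supp\chi_Q$ lies in the corresponding loaded tower. Put $\chi_j=\sum_{Q\text{ new}}\chi_Q$. Let $e_Q$ be the sum of the unit vectors of the reservoirs that $Q$ uses. Choose $\alpha_Q\in(\delta_j-\delta_j^2,\delta_j)$, avoiding finitely many values specified in Step 8.

\emph{Step 4: Carriers.} Each orbit has a current cutoff, initially $\chi_Q$. For each orbit that was new at one of the levels $j-1,j-5,\dots$, replace its current cutoff $\chi$ by a level-$j$ cutoff $\chi'$ supported in $\{\chi=1\}$. Put
\[
\tilde r_j=\sum\alpha_Q(\chi-\chi')e_Q,\quad
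r_j=r_{j-1}-\tilde r_j+\sum_{Q\text{ new}}\alpha_Q\chi_Qe_Q,
\]
where the first sum runs over these replacements. Thus $r_j$ is built from the current cutoffs, which have disjoint supports.

Let $K_j$ be the union of $X\setminus\mc N_j$ and the supports of $\tilde r_j$ and of all $(1-\chi_j)u_{j-1,c'}$. It is compact and misses $P_j$. Apply Lemma \ref{lem:tower} to $K_j$ and $h_j$. Make the floors of diameter at most $\varepsilon_j/20$, and small enough for the two further uses below. Let $S_{j,c}$ be the union of the sets $f^k\supp b_B$, for $B$ of color $c$ and $-h_j\le k<2h_j$. Each visit to $S_{j,c}$ lasts $3h_j$ steps and is followed by at least $h_j$ steps outside. In particular, $S_{j,c}$ is $j$-sparse.

For $x\in B$ of color $c$ and $-h_j\le k<2h_j$, set
\[
\tilde\psi_c(f^kx)=b_B(x)\big(1-\dist(k,[0,h_j-1])/h_j\big),
\]
and set $\tilde\psi_c=0$ elsewhere. Put $\psi_{j,c}=\max_{i\le c}\tilde\psi_i-\max_{i<c}\tilde\psi_i$, an empty maximum being $0$. These functions are continuous, nonnegative, and supported in $S_{j,c}$. Their sum is at most $1$ and equals $1$ on $K_j$, and $\|\Delta\psi_{j,c}\|\le2/h_j\le s_j$.

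Let $l=(c,c')$ be a carrier of bank $j$. On each tower of color $c$, apply Lemma \ref{lem:round} with
\[
W=(1-\chi_j)u^a_{j-1,c'}/\delta_j,\qquad H=H_j(a,l).
\]
This is allowed since $\|\Delta W\|\le6s_{j-1}/\delta_j\le1/(4g_{j-2})$ for $j\ge2$, and $W=0$ for $j=1$. Let $V_{2j-1}^{al}$ equal the resulting integers where $\psi_{j,c}>\delta_j/2$, and $0$ elsewhere.

\emph{Step 5: Messages.} We define functions $\mu_{j,c}$ and a family of \emph{charged} floors. Inductively, the open union $\Omega_{j-1,c}$ of the earlier charged floors of color $c$ contains $\bigcup_{i<j}\supp\mu_{i,c}$. Call a level-$j$ floor of color $c$ \emph{free} if it misses this compact set. We take the floors so small that all other floors of color $c$ lie in $\Omega_{j-1,c}$.

For each $B$, choose $x_B\in B$ and $0\le\sigma<h_j$ minimizing $\nu=\nu_j(f^{-\sigma}x_B)$. Encode four items as one integer less than $\nu h_j^2|\mc C_j|$: the label $\nu$, the offset $\sigma$, the index of the first free floor with $0\le k<h_j$, and a member of $\mc C_j$ containing $x_B$. Its base-$\Theta$ expansion, with digits renamed $1,\dots,\Theta$, is the \emph{word} of $B$. Assign its letters in order to the first free floors with $k\ge0$. Call these the \emph{writing floors}, and let $k^*$ be the index of the last one. For $x\in B$ and $-h_j\le k<2h_j$, put
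\[
\mu_{j,c}(f^kx)=b_B(x)\big(1-s_j\dist(k,[0,k^*])\big)^+,
\]
and put $\mu_{j,c}=0$ elsewhere. Charge the free floors on which the second factor is positive. This preserves the inductive property.

We check that there is room for the word. By the minimality of $\nu$, for every $x\in B$, the word length plus $2/s_j$ is at most
\begin{equation}\label{eq:cost}
\lambda_j+\frac1{8\kappa}\sum_{0\le k<h_j}\gamma_j(f^{-k}x)\ \le\ h_j/4 .
\end{equation}
The left side also bounds the number of charged floors over $B$. A segment of length $h_j$ meets at most $h_j/h_i$ passages through level-$i$ towers of color $c$, for $i<j$. For fixed $i$, the sums in \eqref{eq:cost} for these passages use disjoint time intervals. All these intervals lie in one segment of length at most $1.1h_j$. By \eqref{eq:lambda} and Lemma \ref{lem:label}(b), the segment has at most $h_j/8+1.1h_j/4<h_j/2$ points in $\Omega_{j-1,c}$. So more than half of the floors with $0\le k<h_j$ are free, and $k^*<h_j$.

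Level $j$ is completed by setting, with carriers from bank $j$,
\begin{align*}
u_{j,c}={}&\delta_j\beta_j(\psi_{j,c})\textstyle\sum_{c'}e_{(c,c')}+\psi_{j,c}\tilde r_j\\
&+\delta_j\beta_j(\mu_{j,c})e_{y_c}+\delta_j\mu_{j,c}e_{y'_c}.
\end{align*}
The bounds \eqref{eq:slow} follow from those on $\psi_{j,c}$, $\mu_{j,c}$ and the cutoffs.

\emph{Step 6: Convergence and continuity.} Write $G_tz=z+V_tz^+$. For $t\in\{2j-1,2j\}$ we have $1+\|V_t\|\le C/\delta_j$. We claim that
\begin{equation}\label{eq:approx}
\|G_{2j-1}G_{2j}w_j-w_{j-1}\|\le C\delta_j .
\end{equation}
The map $G_{2j}$ copies $\alpha_Q\chi_Q$ into the buffer on each loaded tower, and $G_{2j}w_j$ is within $\delta_j$ of $r_{j-1}$. For each $c'$, the carriers $(\cdot,c')$ then add $(1-\chi_j)u_{j-1,c'}$ with error at most $(M+2)\delta_j$. The buffers add $\chi_ju_{j-1,c'}$ with error at most $3\delta_j$. Summing over $c'$ gives \eqref{eq:approx}.

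Let $z_{t,J}=G_{t+1}\cdots G_{2J}w_J$. By \eqref{eq:approx} and the choice of the $\delta_j$, these maps converge uniformly as $J\to\infty$. The limits $z_t$ satisfy \eqref{eq:rec}, and
\begin{equation}\label{eq:close}
\|z_{2j,J}-w_j\|\le\eta_j,\qquad\|z_{2j}-w_j\|\le\eta_j\qquad(j\ge1).
\end{equation}

Each $z_{t,J}$ is continuous, by downward induction on $t$. A carrier column of level $j$ is discontinuous only where $\psi_{j,c}=\delta_j/2$. There the carrier is negative by \eqref{eq:close}. A buffer or reservoir column of level $j$ is discontinuous only on the sets $Z_Q$ with $Q$ new. On $Z_Q$, the buffer and reservoir coordinates of every $w_i$ and $u_{i,c}$ with $i\ge j$ vanish. By Lemma \ref{lem:round}(a), so do those of $z_{t,J}$ for $t\ge2j-1$. In both cases the bounded column multiplies a continuous function that vanishes at its discontinuities. Hence all $z_t$ are continuous. Put $F=z_0$.

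\emph{Step 7: Finitely many modes.} By \eqref{eq:slow} and \eqref{eq:close}, $L_j\|\Delta z_{2j}\|\to0$. We check (i)--(iii) of Lemma \ref{lem:shear}.

Suppose $2j-1$ fires $(a,l)$ at $x$. If $l=(c,c')$ is a carrier and exactly one of $x,fx$ has $\psi_{j,c}>\delta_j/2$, then $|\psi_{j,c}(x)-\delta_j/2|\le\delta_j/4$. The carrier is then negative at $x$, which is excluded. If $l$ is a buffer, its column vanishes at both ends of the loaded tower. So in both cases the change comes from Lemma \ref{lem:round}(b). It has size $1$, and $x\in H_j(a,l)$.

By Lemma \ref{lem:round}(a), the nonzero rows and columns are located as follows, where $i$ runs over the levels that use the bank in question.
\begin{itemize}[leftmargin=*]
\item The row of a carrier $(c,c')$ is nonzero only at level $i+1$, on $S_{i,c}$. Its column is nonzero only at level $i$, on $S_{i,c}\cap S_{i-1,c'}$.
\item The row and column of a buffer, and the column of its reservoir, are nonzero only at level $i$, on the set $T_i$ of the pair.
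\item The columns of message registers are zero.
\end{itemize}
Here $l$ is in bank $j$, while $a$ is a carrier of bank $j-1$, a reservoir of bank $j-2$, or a message register. The definition of $H_j(a,l)$ therefore gives (ii). It also makes column $l$ of every earlier matrix vanish at $x$ and $fx$, which gives (iii).

Suppose instead that $2j$ fires $(a,l)$ at $x$, so that $a$ is a buffer and $l$ its reservoir. Then (i) is clear, and $x$ lies in $f^{-1}B$ or $f^{k_0}B$ for a loaded tower. Thus $x,fx\notin U_Q$ for all earlier users $Q$ of the pair. Outside these sets, the row of $l$ vanishes through level $j$, and the columns of $a$ and $l$ vanish through level $j-1$. Column $a$ of $V_{2j-1}(fx)$ also vanishes, since $fx$ is in the first floor or just beyond the last. This gives (ii) and (iii).

Lemma \ref{lem:shear} yields $F(fx)=F(x)+E(x)F(x)^+$. Since $z^+$ is obtained from $z$ by a diagonal $0$--$1$ matrix, $F$ is a switched linear immersion. This remains true if we append a continuous function that agrees at each point with one of finitely many linear forms in $F$. We append $M+1$ such functions.

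\emph{Step 8: Separating periodic points.} Let $Q$ be new at level $j$. On $Q$, all later matrices vanish and $w_J=\alpha_Qe_Q$ for $J\ge j$. So $F=\alpha_QG_1\cdots G_{2j}e_Q$ on $Q$, and the matrices involved do not depend on $\alpha_Q$. Fix a reservoir $l(Q)$ used by $Q$. On the closure of $O_Q$, its row vanishes through level $j$, so $F^{l(Q)}=z_{2j}^{l(Q)}$ there. This function equals $\alpha_Q$ at $x_Q$, vanishes on the boundary of $O_Q$, and has modulus at most $2\delta_j$. In particular, we can choose the $\alpha_Q$ successively so that the numbers $\max_Q|F|$ are all different.

Append $o=\sum_Q\theta_Q1_{O_Q}F^{l(Q)}$, with $\theta_Q\in\{0,1\}$. The sum converges uniformly when grouped by level, so $o$ is continuous. At most $D+1$ terms are nonzero at any point, since sets $O_Q$ of equal rank are disjoint. On an orbit $Q$ of period $p$, later terms vanish, and $\theta_Q$ affects only the value at $x_Q$. Choose the $\theta_Q$ successively so that
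\[
\textstyle\sum_{0\le k<p}o(f^kx_Q)\exp(2\pi\mathrm{i}k/p)\ne0 .
\]
The sequence $o(f^kx_Q)$ then has least period $p$. Hence the sequences of values of $(F,o)$ distinguish all periodic points.

\emph{Step 9: Reading the messages.} On a free floor of level $j$ and color $c$, the rows $y_c,y_c'$ vanish through level $j$. By \eqref{eq:close}, on such a floor,
\begin{equation}\label{eq:msg}
|F^{y_c}-\delta_j\beta_j(\mu_{j,c})|\le\eta_j,\quad|F^{y'_c}-\delta_j\mu_{j,c}|\le\eta_j .
\end{equation}
The \emph{writing region} of a writing floor is its part where $\mu_{j,c}>\delta_j/2$. Writing regions of one color are pairwise disjoint. On each of them, let $o_c$ be the assigned letter times $(F^{y_c})^+$, and let $o_c=0$ elsewhere. By \eqref{eq:msg}, $F^{y_c}<0$ on the boundary of each region, and $|o_c|\le2\Theta\delta_j$ on those of level $j$. So $o_c$ is continuous, and we append it. On a level-$j$ writing region, $F^{y_c'}\in(\delta_j^2/4,2\delta_j)$. These intervals are disjoint, so $F^{y'_c}$ identifies the level.

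Suppose $x$ and $x'$ give the same two-sided sequence of values of $(F,o,o_1,\dots,o_M)$. Suppose also that $b_B(x)=1$ for a level-$j$ set $B$ of color $c$. We claim that $x'$ lies in a level-$j$ set $B'$ with the same word.

At each writing time of this passage of $x$, we have $o_c\ne0$. By \eqref{eq:msg}, the trajectory of $x'$ is then in a level-$j$ writing region with the same letter and with $\mu_{j,c}>1/2$. These times span fewer than $h_j$ steps, so they belong to one passage of $x'$, over some $B'$. Since $\mu_{j,c}$ is constant on the writing times of a passage, $o_c\ne0$ at all of them. So they are writing times of the passage of $x$ as well. The two words, and their writing times, therefore coincide. The word records the index of the first writing floor, so $x'\in B'$. This proves the claim.

Shifting time and using Lemma \ref{lem:tower}(b), we obtain two consequences whenever $f^kx$ or $f^kx'$ lies in $K_j$.
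\begin{enumerate}[leftmargin=*,label={(\Alph*)}]
\item The two trajectories come within $2\varepsilon_j$ of each other at some time, because their words name the same member of $\mc C_j$.
\item If they are within $\varepsilon_{j-1}$ at all times, then $d(f^kx,f^kx')\le\varepsilon_j/2$. This follows from Lemma \ref{lem:label}(a) applied to $f^{-\sigma}x_B$ and $f^{-\sigma}x_{B'}$, since floors have diameter at most $\varepsilon_j/20$.
\end{enumerate}

\emph{Step 10: Injectivity.} We show that $x=x'$. By Step 8, we may assume that $x$ is not periodic. Its orbit meets $K_j$ for infinitely many $j$. Otherwise, for all large $j$, it would follow an orbit $Q_j\subseteq P_j$ to within $\rho_j$. Each $Q_{j+1}$ would equal $Q_j$ or have lower rank, so the $Q_j$ would be eventually constant and $x$ would be periodic. By (A),
\begin{equation}\label{eq:prox}
\inf_kd(f^kx,f^kx')=0 .
\end{equation}

The trajectories are within $\varepsilon_0$ at all times. Suppose they are always within $\varepsilon_{j-1}$ but, after a time shift, $d(x,x')>\varepsilon_j$. By (B), both points lie in $\mc N_j$, near points $p,p'\in P_j$ with $d(p,p')>0.8\varepsilon_j$. At times $\pm\tau_j$ they are again within $\rho_j$ of $p$ and $p'$. They are thus more than $\varepsilon_j/2$ apart, and by (B) they again lie in $\mc N_j$. Repeating this, they follow $p$ and $p'$ for all time and stay more than $\rho_j$ apart, contradicting \eqref{eq:prox}. So they are within $\varepsilon_j$ at all times, for every $j$, and $x=x'$.

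Lemma \ref{lem:filter} now gives a one-to-one switched linear immersion. Its dimension is $O(|\Lambda|^2)$, where $|\Lambda|=4M^2+16M(D+1)+2M$. Its number of modes is bounded in terms of $|\Lambda|$ and $\Theta$. \hfill\qed
\end{pf*}

\subsection{Proof of Theorem \ref{thm:nec}}

\begin{pf*}{Proof of Theorem \ref{thm:nec}.}
As $X$ is compact, $F$ is a homeomorphism onto its image, so $\dim X\le N$.

Let $\tilde X$ be the set of $(x,\sigma)\in X\times[m]^{\mb Z}$ with $F(f^{k+1}x)=A_{\sigma_k}F(f^kx)$ for all $k$. It is compact and invariant under the product of $f$ and the shift, and it projects onto $X$. Points whose forward trajectories stay close enough have the same $\sigma_k$ for $k\ge0$. By Lemma \ref{lem:cover} and the uniform continuity of $F^{-1}$, the number of $\varepsilon$-separated segments of length $\ell$ with a given mode word is bounded independently of $\ell$. Hence the system on $\tilde X$ is $h$-expansive and has entropy at most $\log m$. Fact \ref{fact:sex} gives a symbolic extension of $\tilde X$, and thus of $X$, with that entropy bound.

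It remains to bound the depth. Let $\mc A(x)$ be the set of modes $A$ with $F(fx)=AF(x)$. By continuity, $\mc A(x')\subseteq\mc A(x)$ for all $x'$ near $x$. For $x$ of period $p$, let $\mc E(x)$ be the subspace of vectors fixed by every product
\[
B_{p-1}\cdots B_0,\qquad B_k\in\mc A(f^kx).
\]
It contains $F(x)$. Let $Q'$ be an orbit of period $p'>p$ that is sufficiently close to the orbit of $x$ in the Hausdorff distance. Then some $x'\in Q'$ has $f^kx'$ close to $f^kx$ for all $k$. So $p$ divides $p'$ and $\mc A(f^kx')\subseteq\mc A(f^kx)$, which gives $\mc E(x)\subseteq\mc E(x')$. If $F(x')$ belonged to $\mc E(x)$, then $F(f^px')=F(x')$, contradicting injectivity. The inclusion is therefore strict. Starting from an orbit in $\mc Q_k$, we obtain a chain of $k$ strict inclusions between subspaces of $\mb R^N$. Hence $k\le N$. \hfill\qed
\end{pf*}

\section{Examples}

\begin{exmp}
The map $f(x)=(3x-1)/(3-x)$ on $[-1,1]$ has two fixed points and no one-to-one continuous linear immersion \citep{rso26}. In the coordinate $t=(1+x)/(1-x)\in[0,\infty]$ it is $t\mapsto t/2$. Put $\phi(t)=t/3$ for $t\le2$, $\phi(t)=(1+\phi(t/2))/2$ for $t\ge2$, and $\phi(\infty)=1$. Then $z=\phi(t)$ is a homeomorphism onto $[0,1]$, and
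\[
z_{k+1}=\max\{z_k/2,\ 2z_k-1\}.
\]
So two modes suffice. Corollary \ref{cor:yes}(a) shows that finitely many suffice for any such multistable system in finite dimension, whatever its connecting orbits.
\end{exmp}

\begin{exmp}
Consider a smooth vector field on a closed manifold with finitely many equilibria and countably many closed orbits. For all but countably many sampling periods, the only periodic points of the sampled map are the equilibria. By Fact \ref{fact:sex} and Theorem \ref{thm:main}, the sampled system has a one-to-one switched linear immersion, even if it is chaotic.
\end{exmp}

\begin{exmp}
The $k$-th power of the torus automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, for $k\ge1$, satisfies Corollary \ref{cor:yes}(b). By Theorem \ref{thm:main}, the dimension of its immersion can be bounded independently of $k$. By Theorem \ref{thm:nec}, it needs at least $((3+\sqrt5)/2)^k$ modes in every dimension.
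\end{exmp}

\begin{exmp}
Let $f$ be a generic area-preserving map with an elliptic orbit, so that Corollary \ref{cor:no} rules out a one-to-one switched linear immersion. The product of $f$ with an irrational circle rotation is smooth and has no periodic points, so it does have one. The same argument applies to every $C^\infty$ diffeomorphism of a closed manifold: an exact model exists once the lifting may also depend on the phase of one external oscillator.
\end{exmp}

\section{Conclusion}

For homeomorphisms of compact metric spaces with finitely many periodic points of each period, conditions \ref{c1}--\ref{c3} decide whether a continuous one-to-one switched linear immersion exists. Finitely many modes remove the obstruction caused by multiple limit sets, and they suffice for generic smooth diffeomorphisms of closed manifolds. Infinitely nested periodic orbits remain an obstruction to every piecewise affine model with finitely many pieces, in every dimension. We have not treated noninvertible maps, sufficiency without Assumption \ref{as:per}, or the question of when the switching regions can be taken to be polyhedra.

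\begin{thebibliography}{99}
\bibitem[Andrieu and Praly(2006)]{ap06} V.~Andrieu and L.~Praly. On the existence of a Kazantzis--Kravaris/Luenberger observer. \emph{SIAM J. Control Optim.}, 45:432--456, 2006.
\bibitem[Bakker et~al.(2020)]{b20} C.~Bakker, A.~Bhattacharya, S.~Chatterjee, C.J.~Perkins, and M.R.~Oster. Learning Koopman representations for hybrid systems. arXiv:2006.12427, 2020.
\bibitem[Bowen(1972)]{bo72} R.~Bowen. Entropy-expansive maps. \emph{Trans. Amer. Math. Soc.}, 164:323--331, 1972.
\bibitem[Boyle and Downarowicz(2004)]{bd04} M.~Boyle and T.~Downarowicz. The entropy theory of symbolic extensions. \emph{Invent. Math.}, 156:119--161, 2004.
\bibitem[Boyle et~al.(2002)]{bff02} M.~Boyle, D.~Fiebig, and U.~Fiebig. Residual entropy, conditional entropy and subshift covers. \emph{Forum Math.}, 14:713--757, 2002.
\bibitem[Brenner et~al.(2024)]{br24} M.~Brenner, C.J.~Hemmer, Z.~Monfared, and D.~Durstewitz. Almost-linear RNNs yield highly interpretable symbolic codes in dynamical systems reconstruction. \emph{Adv. Neural Inf. Process. Syst.}, 37, 2024.
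\bibitem[Buzzi(1997)]{bu97} J.~Buzzi. Intrinsic ergodicity of smooth interval maps. \emph{Israel J. Math.}, 100:125--161, 1997.
\bibitem[Hurewicz and Wallman(1941)]{hw41} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem[Kvalheim and Arathoon(2023)]{ka23} M.D.~Kvalheim and P.~Arathoon. Linearizability of flows by embeddings. arXiv:2305.18288, 2023.
\bibitem[Liu et~al.(2023)]{los23} Z.~Liu, N.~Ozay, and E.D.~Sontag. On the non-existence of immersions for systems with multiple omega-limit sets. \emph{IFAC World Congress}, 2023.
\bibitem[Liu et~al.(2025)]{los25} Z.~Liu, N.~Ozay, and E.D.~Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. \emph{Automatica}, 2025. arXiv:2312.17045.
\bibitem[Pan and Duraisamy(2023)]{pd23} S.~Pan and K.~Duraisamy. On the lifting and reconstruction of nonlinear systems with multiple invariant sets. arXiv:2304.11860, 2023.
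\bibitem[Ristich et~al.(2026)]{rso26} E.~Ristich, E.~Sontag, and N.~Ozay. On the nonexistence of continuous immersions for discrete-time systems. arXiv preprint, May 2026.
\bibitem[Robinson(1970)]{r70} R.C.~Robinson. Generic properties of conservative systems. \emph{Amer. J. Math.}, 92:562--603, 1970.
\bibitem[Sontag(1981)]{s81} E.D.~Sontag. Nonlinear regulation: the piecewise linear approach. \emph{IEEE Trans. Automat. Control}, 26:346--358, 1981.
\bibitem[Szab\'o(2015)]{sz15} G.~Szab\'o. The Rokhlin dimension of topological $\mb Z^m$-actions. \emph{Proc. Lond. Math. Soc.}, 110:673--694, 2015.
\bibitem[Zehnder(1973)]{z73} E.~Zehnder. Homoclinic points near elliptic fixed points. \emph{Comm. Pure Appl. Math.}, 26:131--182, 1973.
\end{thebibliography}

\end{document}
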